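# Recovering an input nonlinearity under nonlinear dynamics: a counterexample and a short proof for the centered estimate

Claude

*Autonomous unpublished manuscript*

***Abstract*—A theorem of Greblicki asserts that the kernel regression estimate recovers, up to a factor, a memoryless nonlinearity followed by a subsystem with a state-dependent transition matrix. We show that the theorem is false as stated. Under its hypotheses, with a kernel of nonzero integral, we prove that the estimate becomes consistent once the average output is subtracted. The proof is short and needs no decay of covariances. The original estimate is thus consistent exactly when the average output tends to zero in probability. We verify this for contracting dynamics, and for scalar difference equations whose driving signal has a density component bounded below near zero.**

***Index Terms*—System identification, Hammerstein system, kernel regression, martingale differences.**

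## I. Introduction

Kernel regression was applied to Hammerstein systems by Greblicki and Pawlak [5]. The main result of [4], its Theorem 1, claims that the same estimate remains consistent when the transition matrix depends on the state. The argument goes through matrix moment inequalities, two covariance lemmas, and a double sum of covariances.

That claim cannot be proved at full strength, because it is false. A first order system can meet all its hypotheses and still remember the sign of its first input forever. The estimate then converges to the true characteristic shifted by $\pm1$, see Section IV.

We prove a corrected theorem for the same systems, kernels, bandwidths, and points: the error of the estimate is asymptotically the average output, which is observed and can be subtracted. The proof rests on one observation. If the kernel weights are centered, their products with the outputs are uncorrelated, however long the memory of the system.

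The tools have precedents. Martingale decompositions of kernel sums were used by Wu and Mielniczuk [10], [8]. Estimating a regression function up to its mean, to remove the effect of long memory, appears in Efromovich [3]. The closest work is that of Kulik and Lorek [7], who study the same centered estimate by a martingale decomposition. Their errors are stationary, ergodic, and independent of the inputs. Ours are generated by past inputs and need not be stationary or ergodic.

## II. Identification problem and algorithm

The setting is that of [4]. With $W_n=m(U_n)$, $F(x)=A(x)x$, and $X_0=0\in R^k$, the system is

$$
X_{n+1}=F(X_n)+bW_n,\qquad V_n=c^TX_n,\qquad Y_n=V_n+Z_n. \tag{1}
$$

The inputs $U_n$ are i.i.d. with density $f$. The disturbances $Z_n$ are i.i.d., independent of the inputs, and have zero mean and finite variance. The functions $m$ and $A$ are Borel. We assume throughout that

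$$
f \text{ and } A \text{ are even},\qquad m \text{ is odd},\qquad E\{W_0^2\}<\infty. \tag{2}
$$

In particular, $EW_0=0$. The target is $\alpha m(u)$, where $\alpha=c^Tb$. Define

$$
\hat m_n(u)=\frac{\sum_{i=0}^nY_{i+1}K\big((u-U_i)/h_n\big)}{\sum_{i=0}^nK\big((u-U_i)/h_n\big)},
\qquad
\bar Y_n=\frac1{n+1}\sum_{i=0}^nY_{i+1},
$$

with $\hat m_n(u)=0$ if the denominator vanishes. The estimate of [4] is $\hat m_n(u)$. The *centered estimate* is $\hat m_n(u)-\bar Y_n$.

Theorem 1 of [4] assumes that

$$
\bar A=\big[\sup\nolimits_x|a_{ij}(x)|\big]\ \text{ has spectral radius less than } 1. \tag{3}
$$

Theorem 2 of [4] assumes instead that the Euclidean operator norm of $A(x)$ has supremum less than 1. We cover both cases by requiring only that, for some norm on $R^k$ and some $0\le\gamma<1$,

$$
\|F(x)\|\le\gamma\|x\|\quad\text{for all }x. \tag{4}
$$

To get (4) from (3), put $p^T=\mathbf 1^T\sum_{j\ge0}\bar A^j$, where $\mathbf 1$ is the vector of ones. Then $p_i\ge1$ and, entrywise, $p^T\bar A=p^T-\mathbf 1^T\le\gamma p^T$ with $\gamma=1-1/\max_ip_i$. Hence the norm $\|x\|=\sum_ip_i|x_i|$ works.

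## III. Convergence of the algorithm

The Borel kernel and the positive bandwidths satisfy

$$
\sup_v|K(v)|<\infty,\qquad \int|K(v)|\,dv<\infty,\qquad \lim_{|v|\to\infty}vK(v)=0, \tag{5}
$$

$$
\int K(v)\,dv\ne0,\qquad h_n\to0,\qquad nh_n\to\infty. \tag{6}
$$

These are the conditions of [4]. The requirement $\int K\neq0$ is not listed there, but is used when the quotient is formed.

**Theorem 1:** Let (4)–(6) hold. If $f$ and $m$ are continuous at $u$ and $f(u)>0$, then

$$
\hat m_n(u)-\bar Y_n\to\alpha m(u)\quad\text{in probability as }n\to\infty.
$$

*Proof:* By (4) and Minkowski's inequality, $s_i=(E\|X_i\|^2)^{1/2}$ satisfies $s_{i+1}\le\gamma s_i+\|b\|(EW_0^2)^{1/2}$, and is therefore bounded. Thus

$$
Y_{i+1}=\alpha W_i+\zeta_i,\qquad \zeta_i=c^TF(X_i)+Z_{i+1},\qquad \sup_iE\zeta_i^2<\infty. \tag{7}
$$

Write $K_i=K((u-U_i)/h_n)$. Apply the elementary limit in Appendix B to $K$ with $g=f$ and $g=mf$, and to $K^2$ with $g=(1+m^2)f$. It shows that $h_n^{-1}EK_i\to f(u)\int K\neq0$, so the weights $w_i=K_i/EK_i$ are defined for large $n$, and that

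$$
Ew_i=1,\qquad E\{w_iW_i\}\to m(u),\qquad E\{w_i^2(1+W_i^2)\}=O(1/h_n). \tag{8}
$$

Set $\xi_i=(w_i-1)Y_{i+1}$. Let $\mathcal F_i$ be generated by $U_0,\dots,U_{i-1}$ and all the disturbances. The variables $\zeta_i,\xi_0,\dots,\xi_{i-1}$ are $\mathcal F_i$-measurable, while $U_i$ is independent of $\mathcal F_i$. Therefore

$$
E\{\xi_i\mid\mathcal F_i\}=\alpha E\{(w_i-1)W_i\}+\zeta_iE\{w_i-1\}=\alpha E\{w_iW_i\}.
$$

This is not random, so the $\xi_i$ are uncorrelated. Their common mean tends to $\alpha m(u)$. By the same independence, (7), and (8),

$$
E\xi_i^2\le2\alpha^2E\{(w_i-1)^2W_i^2\}+2E\{(w_i-1)^2\}E\zeta_i^2=O(1/h_n)
$$

uniformly in $i$. The $w_i$ are independent, so both averages $\bar\xi_n$ and $\bar w_n$, taken over $0\le i\le n$, have variance $O(1/(nh_n))$. Hence $\bar\xi_n\to\alpha m(u)$ and $\bar w_n\to1$ in probability.

Finally, whenever $\bar w_n\neq0$, we have $\hat m_n(u)=(\bar\xi_n+\bar Y_n)/\bar w_n$, that is,

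$$
\hat m_n(u)-\bar Y_n=\frac{\bar\xi_n+(1-\bar w_n)\bar Y_n}{\bar w_n}.
$$

Since $E\bar Y_n^2$ is bounded by (7), the right side tends to $\alpha m(u)$ in probability. ■

The theorem immediately determines when the conclusion claimed in [4] is true.

**Corollary 1:** Under the hypotheses of Theorem 1, $\hat m_n(u)\to\alpha m(u)$ in probability if and only if $\bar Y_n\to0$ in probability.

The next result gives two cases in which centering is unnecessary.

**Theorem 2:** In addition to the hypotheses of Theorem 1, assume one of the following.

(a) $\|F(x)-F(y)\|\le\gamma\|x-y\|$ for all $x,y$.

(b) The system is a scalar difference equation, that is,
$$
F(x)=[x_2,\dots,x_k,q(x)]^T,\qquad c=[0,\dots,0,1]^T,\qquad b=\alpha c,\quad\alpha\ne0,
$$
and the law of $W_0$ dominates a positive multiple of Lebesgue measure on a neighborhood of zero.

Then $\hat m_n(u)\to\alpha m(u)$ in probability.

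*Proof:* By Lemma 1 in Appendix A, the average of $V_1,\dots,V_{n+1}$ has second moment $O(1/n)$. So does the average of the disturbances. Apply Corollary 1. ■

## IV. Examples

The first two examples disprove Theorems 1 and 2 of [4], for every kernel and bandwidth sequence satisfying (5) and (6). In both, $\alpha=1$, the sign $S=\operatorname{sgn}W_0$ equals $\pm1$ with equal probabilities, and $u$ is any point admitted in Theorem 1.

**Example 1:** Let $k=b=c=1$. Choose a smooth odd function $F$ with $|F|\le1$ and

$$
F=0\ \text{ on }[0,\tfrac32],\qquad F=-1\ \text{ on }[\tfrac74,\tfrac94],\qquad F=1\ \text{ on }[\tfrac{11}4,\infty).
$$

Then $A(x)=F(x)/x$, with $A(0)=0$, is smooth and even, and $|A(x)|\le2/3$. Both stability conditions of [4] hold.

Let $W_n$ take values in $I=[-\frac{13}4,-\frac{11}4]\cup[\frac{11}4,\frac{13}4]$. For instance, take $U_n$ uniform on $I$ and $m(u)=u$, or $U_n$ standard Gaussian and $m(u)=3\operatorname{sgn}u$. For every $w\in I$,

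$$
F(w)=\operatorname{sgn}w,\qquad F(1+w)=1,\qquad F(-1+w)=-1.
$$

Since $X_1=W_0$, induction gives

$$
X_{n+1}=S+W_n,\qquad n\ge1. \tag{9}
$$

By the law of large numbers, $\bar Y_n\to S$. Theorem 1 now yields

$$
\hat m_n(u)\to m(u)+S\quad\text{in probability}.
$$

The absolute error tends to 1.

This also locates the mistake in [4]. Lemma 1 of that paper, with $\varphi=1$, asserts that $\operatorname{cov}[X_{i+1},X_{j+1}]$ decays geometrically in $i-j$. By (9), it equals 1 for all $i>j\ge1$. The derivation of equality (17) there expands $A(X_i)X_i$ and discards the term $A(X_i)bW_{i-1}$. That term can be correlated with the past, because $X_i$ depends on both $W_{i-1}$ and the earlier inputs.

**Example 2:** The failure does not require a gap in the distribution of $W_n$. Take any $f$ and $m$ satisfying (2) with $W_0\ne0$ almost surely, such as a standard Gaussian input and $m(u)=u$. Let

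$$
A(x)=\begin{bmatrix}0&0\\ \sigma(x)/2&0\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix},\qquad c=\begin{bmatrix}1\\1\end{bmatrix},
$$

where $\sigma(x)=1$ if $x_1x_2\ge0$ and $\sigma(x)=-1$ otherwise. The matrix $A(x)$ is even in $x$ and has Euclidean norm $1/2$, and $\bar A$ is nilpotent. By induction,

$$
X_{n+1}=\big[W_n,\ S|W_{n-1}|/2\big]^T,\qquad n\ge1.
$$

Thus $\bar Y_n\to S\,E|W_0|/2$, and $\hat m_n(u)\to m(u)+S\,E|W_0|/2$ in probability.

**Example 3:** A Hammerstein system whose constant matrix $A$ has spectral radius less than 1 satisfies condition (a), with $\|x\|=\sum_{j\ge0}|A^jx|$, where $|\cdot|$ is the Euclidean norm.

The difference equations in Examples 1–3 of [4], with nonzero input gain, have the form required in (b). The condition on $W_0$ holds, for instance, if $f$ is bounded away from zero near the origin and $m$ is continuously differentiable there with $m'(0)\ne0$. For such $f$ and $m$, the conclusion of [4] is valid for those equations under (2) and (3), even if their coefficients are discontinuous.

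## V. Final Remarks

Condition (3) bounds the size of the state, but does not make the system forget its past. The centered estimate needs only the bound. Indeed, the proof of Theorem 1 uses stability only to obtain (7), and symmetry only to obtain $EW_0=0$. Apart from elementary moment inequalities, it relies on Appendix B alone.

## Appendix

### A. Covariance

The following lemma is used only for Theorem 2. Case (a) is the usual argument for contracting random maps, see [2]. Case (b) is akin to the ergodicity theorem of Chen and Tsay [1]. For it, we adapt the weighted norm argument of Hairer and Mattingly [6] to odd functions.

**Lemma 1:** Under (4) and either (a) or (b), there are $C<\infty$ and $\rho\in(0,1)$ such that $|E\{V_jV_{j+l}\}|\le C\rho^l$ for all $j,l\ge0$.

*Proof:* Let $P$ be the transition kernel of the state, so that $P\psi(x)=E\psi(F(x)+bW_0)$. By (2), $P$ maps odd functions of at most linear growth to functions of the same kind. For $\phi(x)=c^Tx$, we have $E\{V_jV_{j+l}\}=E\{V_j\,P^l\phi(X_j)\}$. As $E\|X_j\|^2$ is bounded, it suffices to show that

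$$
|P^l\phi(x)|\le C'\rho^l(1+\|x\|). \tag{10}
$$

In case (a), trajectories started at $x$ and at $0$ with the same inputs are within $\gamma^l\|x\|$ of each other after $l$ steps. Since $P^l\phi(0)=0$ by oddness, (10) follows.

In case (b), put $D=\|b\|E|W_0|/(1-\gamma)$ and $R=2D/(1-\gamma)$. By (4),

$$
\int\|y\|\,P^l(x,dy)\le\gamma\|x\|+D,\qquad l\ge1. \tag{11}
$$

Choose $\eta,\delta>0$ such that the law of $\alpha W_0$ dominates $\eta$ times Lebesgue measure on $[-2\delta,2\delta]$. By (4), there is $r\in(0,\delta]$ such that $|q|\le\delta$ on $Q=[-r,r]^k$. From any state in $Q$, the law of the next output dominates $\eta$ times Lebesgue measure on $[-r,r]$, and an output in that interval keeps the state in $Q$. After $k$ steps the state consists of the $k$ new outputs. Thus, for $x\in Q$, $P^k(x,\cdot)$ dominates $\eta^k$ times Lebesgue measure on $Q$.

A trajectory started at $x$ with $\|x\|\le R$ satisfies

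$$
\|X_t\|\le\gamma^tR+\frac{\|b\|}{1-\gamma}\max_{i<t}|W_i|.
$$

The variable $W_0$ falls in every neighborhood of zero with positive probability. So, for a fixed large $t$, $P^t(x,Q)$ is bounded away from zero on $\|x\|\le R$. With $L=t+k$ and $\nu$ the uniform distribution on $Q$, there is therefore $\varepsilon\in(0,1)$ such that

$$
P^L(x,\cdot)\ge\varepsilon\nu\qquad\text{for }\|x\|\le R.
$$

Let $M=2D/\varepsilon$, and let $\psi$ be odd with $|\psi(x)|\le M+\|x\|$. Then $\int\psi\,d\nu=0$, so for $\|x\|\le R$ we may compute $P^L\psi(x)$ with the nonnegative measure $P^L(x,\cdot)-\varepsilon\nu$. Using this and (11), we obtain

$$
|P^L\psi(x)|\le
\begin{cases}
(1-\varepsilon)M+\gamma\|x\|+D=(1-\frac\varepsilon2)M+\gamma\|x\|,&\|x\|\le R,\\[2pt]
M+\gamma\|x\|+D\le M+\frac{1+\gamma}2\|x\|,&\|x\|>R.
\end{cases}
$$

Both bounds are at most $\theta(M+\|x\|)$, where

$$
\theta=\max\left\{1-\frac\varepsilon2,\ \frac{M+(1+\gamma)R/2}{M+R}\right\}<1.
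$$

Since $P^L\psi$ is again odd, iteration gives $|P^{jL}\phi(x)|\le C''\theta^j(M+\|x\|)$. Applying (11) to the remaining steps, fewer than $L$ in number, proves (10) with $\rho=\theta^{1/L}$. ■

### B. Lemma

This is Bochner's classical lemma, see [9]. We include its proof.

**Lemma 2:** If $K$ satisfies (5), and $g$ is integrable and continuous at $u$, then

$$
\frac1h\int K\Big(\frac{u-t}h\Big)g(t)\,dt\to g(u)\int K(v)\,dv\quad\text{as }h\downarrow0.
$$

The same holds for $K^2$, which also satisfies (5).

*Proof:* Choose $\delta>0$ such that $g$ is bounded on $[u-\delta,u+\delta]$. This interval contributes $\int_{|v|\le\delta/h}K(v)g(u-hv)\,dv$, which tends to $g(u)\int K$ by dominated convergence. The rest is bounded in absolute value by $\delta^{-1}\sup_{|v|>\delta/h}|vK(v)|\int|g|$, which tends to zero. ■
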